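# HOW INEXACT CAN DISTANCES BE? SHARP BOUNDS ON LOCAL SEARCH FOR (k, z)-CLUSTERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Clustering algorithms often run on rounded or estimated distances, which satisfy the triangle inequality only up to a factor $\rho$. A recent dynamic local search algorithm for $(k,z)$-clustering tolerates $\rho=1+\frac1{16z}$. We ask how large $\rho$ can be, and we find a sharp threshold. Local optima are constant-factor approximations if and only if $\rho^z<2$, for every fixed number of centers exchanged in one step. For single swaps and fixed $k$, the threshold is $\rho^z<2+\frac1{k-1}$. Below the threshold, we determine the single-swap locality gap exactly for all $z\ge2$, and for all $z\ge1$ when $\rho$ is close to $1$ or close to the threshold. The formula is new even in ordinary metrics. The gap for metric $k$-means is exactly $26$, where the previous upper bound was $81$. The gap for the $\ell_z$-norm objective is $(2/\ln2+o(1))z$, where the previous bounds were $2z$ and $5z$. For $z\ge3$, swaps of any fixed size have the same gap as single swaps.

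## 1 INTRODUCTION

Local search is a standard method for $k$-median and $k$-means. It exchanges a center for a non-center as long as this lowers the cost, and in a metric space it stops at a constant-factor approximation (Arya et al., 2004; Gupta & Tangwongsan, 2008). On large or changing inputs, however, exact distances are expensive. An algorithm may see only approximate shortest paths, and it may round them so that fewer changes need processing. Both operations can break the triangle inequality.

This issue arises in the work of Anonymous (2026), who maintain a local search solution while the distances within a fixed point set decrease. Their analysis allows the triangle inequality to fail by a factor $\rho=1+\frac1{16z}$, and its final inequality requires $2\rho^{2z}<3$ however the other parameters are chosen. In contrast, the greedy algorithm of Mettu & Plaxton (2003) gives a constant-factor approximation for every constant $\rho$. The restriction could therefore come from the proof or from local search itself. We ask: *how much violation of the triangle inequality does local search tolerate, and what does each amount of violation cost?*

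There is a sharp limit, and the usual analysis does not reach it. The argument that does reach it also gives the exact guarantee of single-swap local search in ordinary metrics.

### 1.1 Terminology and Problem Statement

**$(k,z)$-clustering.** An instance consists of a finite set $P$ with positive weights $\mathrm{wt}$, a distance function $\mathrm d$, an integer $2\le k\le|P|$, and a real $z\ge1$. A *solution* is a set $C\subseteq P$ of $k$ centers. Its cost is $\mathrm{cost}(C):=\sum_{p\in P}\mathrm{wt}(p)\,\mathrm d(p,C)^z$, and $\mathrm{OPT}$ is the minimum cost. The cases $z=1$ and $z=2$ are $k$-median and $k$-means. The *$\ell_z$-norm objective* is $\mathrm{cost}(C)^{1/z}$.

**Definition 1.1** ($\rho$-metric). *For $\rho\ge1$, a symmetric nonnegative function $\mathrm d$ that vanishes on the diagonal is a $\rho$-metric if $\mathrm d(p,q)\le\rho\,(\mathrm d(p,u)+\mathrm d(u,q))$ for all $p,q,u$.*

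**Local search.** A *$t$-swap* exchanges at most $t$ centers for equally many non-centers. Its *gain* is the resulting decrease in cost. A *$t$-local optimum* is a solution with no $t$-swap of positive gain.

**Definition 1.2** (locality gap). *The gap $\Gamma_t(k,z,\rho)$ is the infimum of all $\gamma$ such that $\mathrm{cost}(C)\le\gamma\cdot\mathrm{OPT}$ for every $t$-local optimum $C$ of every $(k,z)$-clustering instance in a $\rho$-metric. It is $\infty$ if no such $\gamma$ exists. We write $\Gamma_t(z,\rho):=\sup_k\Gamma_t(k,z,\rho)$.*

### 1.2 Our Contributions

Our first result locates the point at which local search fails.

**Theorem 1.3.** *Let $z\ge1$ and $\rho\ge1$.*

- *For every $k\ge2$, the gap $\Gamma_1(k,z,\rho)$ is finite if and only if $\rho^z<2+\frac1{k-1}$.*
- *For every $t\ge1$, the gap $\Gamma_t(z,\rho)$ is finite if and only if $\rho^z<2$.*

Ordinary rounding is enough to cause the failure. If the distances of a metric are rounded up to powers of $2$, local optima for $k$-median can be arbitrarily bad. For $k$-means, powers of $\sqrt2$ suffice (Corollary B.4).

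Our second result gives the value of the gap. For $\rho^z<2$, let $\alpha_0$ be the unique positive solution of
$$\rho^z(a+2\rho)^z=2a^z-1,$$
and define
$$F(a):=2\rho^z(a+2\rho)^z-3a^z+2,\qquad \gamma(z,\rho):=\max_{1\le a\le\alpha_0}F(a).$$

**Theorem 1.4.** *Let $z\ge1$ and $1\le\rho^z<2$. Then $\Gamma_1(z,\rho)\ge\gamma(z,\rho)$. Equality holds in each of the following cases:*

- *(i) $z\ge2$;*
- *(ii) $\rho^z\le9/8$, which includes ordinary metrics for every $z$;*
- *(iii) $\rho^z\ge8/5$;*
- *(iv) $z=1$ and $\rho\le\sqrt2$.*

For the remaining parameters we prove that the gap is finite, but we do not determine it. Table 1 lists the values in ordinary metrics. For $k$-median in $\rho$-metrics, the gap is $4\rho^2+2\rho-1$ when $\rho\le\sqrt2$, and $(2\rho^2+1)/(2-\rho)$ when $8/5\le\rho<2$.

Table 1: Single-swap locality gaps for $\rho=1$. The earlier bounds are from Arya et al. (2004) for $z=1$ and from Gupta & Tangwongsan (2008) otherwise.

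| Objective | Earlier lower bound | Earlier upper bound | Exact value |
|---|---|---|---|
| $k$-median | $5$ | $5$ | $5$ |
| $k$-means | $16$ | $81$ | $26$ |
| $z=3$ | $216$ | $3375$ | $\alpha_0^3\approx458$ |
| $\ell_z$-norm, $z\to\infty$ | $2z$ | $5z$ | $\frac{2z}{\ln2}-1+o(1)$ |

For metric $k$-median, larger swaps lower the gap from $5$ towards $3$. This benefit disappears for higher powers and near the threshold.

**Corollary 1.5.** *Let $\rho^z<2$. If $z\ge3$ or $\rho^z\ge8/5$, then $\Gamma_t(z,\rho)=\alpha_0^z$ for every $t\ge1$. For metric $k$-means, $25\le\Gamma_t(2,1)\le26$ for every $t\ge1$.*

Our upper bounds also cover approximate local optima, so they apply in the *distance-decrease setting*. There the point set is fixed, each update is a batch of distance decreases, and $\mathrm d$ is a $\rho$-metric after every batch. *Warm-started local search with threshold $\delta$* resumes from its previous solution after each batch. It performs improving single swaps of gain at least $\frac\delta k\,\mathrm{cost}(C)$ until none remains. For running times, we follow Anonymous (2026) and assume that nonzero distances lie in $[1,M]$ and weights lie in $[1,\mathrm{poly}(n)]$, where $n=|P|$.

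**Theorem 1.6.** *Fix $z\ge1$, $\rho\ge1$, and $\varepsilon>0$.*

- *If $\rho^z<2$, the deterministic algorithm of Anonymous (2026), with suitable constants, maintains an $O(1)$-approximation in total time $O(kn^2\log^3(nM))$ plus the time to read the updates. If also $z\ge2$ or $\rho^z<9/8$, the ratio is at most $\gamma(z,\rho)+\varepsilon$.*
- *If $\rho^z\ge2$, one batch of decreases can make the ratio of warm-started local search arbitrarily large. This holds for every threshold $\delta\in[0,0.1]$, every initial solution, and every rule for choosing swaps.*

For example, for $k$-means with $\rho=33/32$, the guarantee of that algorithm improves from more than $400$ to less than $34$.

## 2 RELATED WORK

**Local search in metrics.** Arya et al. (2004) proved the bound $3+2/t$ for $k$-median and gave tight examples. For the $\ell_z$-norm objective, Gupta & Tangwongsan (2008) proved the upper bound $(3+2/t)z$ for $z\ge2$ and the single-swap lower bound $2z$. Their bound for $k$-means is $(5+4/t)^2$, which first drops below $26$ at $t=41$. Jiang et al. (2025) report the resulting $81$ as the best known single-swap guarantee in general metrics. Kanungo et al. (2004) used centroids to analyze Euclidean $k$-means, where centers need not be input points. Cohen-Addad et al. (2022) improved the ratio for $k$-median by adding distances to second-nearest centers to the objective. We keep the objective unchanged.

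**Relaxed triangle inequalities and dynamic clustering.** The algorithm of Mettu & Plaxton (2003) shows that the problem itself has a constant-factor approximation for every constant $\rho$. Bhattacharya et al. (2024) use local search under point updates in an exact metric. The closest work to ours is Anonymous (2026), who adapt the proof of Gupta & Tangwongsan to $\rho=1+\frac1{16z}$ and obtain the ratio $(z/\delta)^z$ for $\delta<0.1$. The algorithm and running time in Theorem 1.6 are theirs. Our contribution to that theorem is the approximation analysis and the counterexample.

**Borrowed ideas.** Our basic swap inequality is the standard one from Arya et al. and Gupta & Tangwongsan. Mapping each optimal center to a nearby local center follows Kanungo et al. and Gupta & Tangwongsan. Our lower bounds adapt the familiar bipartite examples for $k$-median and the three-point gadget in the tight example of Arya et al.

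## 3 TECHNICAL OVERVIEW

The upper bounds are proved in Section A, the lower bounds in Section B, and the dynamic application in Section C.

### 3.1 Why the Threshold Is Two

Arrange clients in a $k\times k$ grid. The rows are tight optimal clusters, but the current solution has one distant center per column. A client is at distance $a$ from its own center. Other clients in its row are very close to it and use the other centers. In a metric, every center would thus be at distance about $a$ from the client. In a $\rho$-metric, the other centers can be at distance $\rho a$.

Opening a center in a row saves about $ka^z$. Closing a column center costs about $(k-1)(\rho^z-1)a^z$. The two quantities balance at $\rho^z=2+\frac1{k-1}$.

### 3.2 From Test Swaps to Shares

The usual analysis fixes $k$ test swaps. It never closes a center that is nearest to two optimal centers, so it may have to close other centers twice. The cost of closing centers is therefore counted twice.

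We instead divide each local center among the optimal clusters. A cluster receives a *share* of a center according to how much its clients would lose if that center were closed. Local optimality implies that the shares of each center add up to at least one (Lemma A.2). There are as many centers as clusters, so the average cluster receives at least one unit. We then show that a badly served cluster receives less than one unit, and that a cluster can receive more only to an extent bounded by its optimal cost.

### 3.3 Bounding the Share of One Cluster

We define a distance from each local center to the cluster, in such a way that rerouting a client multiplies its current distance by only one factor of $\rho$. Let $s$ be the ratio of the second smallest of these distances to the smallest. If $s$ is large, every center except the nearest is cheap to close, and the share of the nearest is capped by definition. If $s$ is close to $1$, the nearest center is also cheap to close. Balancing these effects gives the exact constant.

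## 4 CONCLUSION

Local search for $(k,z)$-clustering has a constant locality gap in $\rho$-metrics exactly when $\rho^z<2$. The analysis behind this threshold also determines the single-swap gap in ordinary metrics for every $z\ge1$. Two questions remain. One is the exact gap for $1\le z<2$ and $9/8<\rho^z<8/5$, outside case (iv) of Theorem 1.4. The other is whether swaps of size two already attain $25$ for metric $k$-means.

# APPENDIX

## A UPPER BOUNDS ON THE LOCALITY GAP

Fix a solution $C$ and a number $\eta\ge0$ such that every single swap has gain at most $\eta$. Fix an optimal solution $O$, and partition $P$ into clusters $(P_o)_{o\in O}$ by assigning each point to a nearest optimal center. Let $\sigma(p)$ be a nearest center to $p$ in $C$, and write
$$\mathrm d_1(p):=\mathrm d(p,C),\qquad \mathrm d_2(p):=\mathrm d(p,C\setminus\{\sigma(p)\}),\qquad \mathrm d^*(p):=\mathrm d(p,O).$$
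For $o\in O$ and $x\in C$, define
$$c_o:=\sum_{p\in P_o}\mathrm{wt}(p)\,\mathrm d_1(p)^z,\qquad c_o^*:=\sum_{p\in P_o}\mathrm{wt}(p)\,\mathrm d^*(p)^z,\qquad g_o:=\max\{0,\;c_o-c_o^*-\eta\},$$
$$\ell_{xo}:=\sum_{p\in P_o:\ \sigma(p)=x}\mathrm{wt}(p)\big(\mathrm d_2(p)^z-\mathrm d_1(p)^z\big).$$
Thus $\ell_{xo}\ge0$ is the *loss* of cluster $P_o$ when $x$ is closed.

Let $G:=\max_o g_o$. If $G=0$, then $\mathrm{cost}(C)\le\mathrm{OPT}+k\eta$, which implies every bound on $\mathrm{cost}(C)$ proved below. We therefore assume $G>0$.

### A.1 Shares of Centers

This subsection does not use the triangle inequality.

**Observation A.1.** *For all $x\in C$ and $o\in O$, we have $\sum_{o'\ne o}\ell_{xo'}\ge g_o$.*

*Proof.* Replacing $x$ by $o$ gains at most $\eta$. This also holds when $o\in C$, since the resulting set is then contained in $C$. After the replacement, assign $P_o$ to $o$ and every other point to its nearest center in $C\setminus\{x\}$. This shows that the gain is at least $c_o-c_o^*-\sum_{o'\ne o}\ell_{xo'}$. Since losses are nonnegative, the claim follows. □

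Define the *share* of center $x$ received by cluster $o$, and the *excess* of that cluster, as
$$\varphi_{xo}:=\min\left\{\frac{\ell_{xo}}{\max\{G,\ \ell_{xo}+g_o\}},\ \ 1-\frac{g_o}{2G}\right\},\qquad E_o:=G\Big(\sum_{x\in C}\varphi_{xo}-1\Big).$$

**Lemma A.2.** *Every $x\in C$ satisfies $\sum_o\varphi_{xo}\ge1$. Consequently, $\sum_oE_o\ge0$.*

*Proof.* Call $o$ *capped* if $\varphi_{xo}=1-g_o/(2G)$. There are three cases.

- At least two clusters are capped. Each has share at least $1/2$, which suffices.
- No cluster is capped. Let $\Lambda:=\sum_o\ell_{xo}$. Observation A.1 gives $\Lambda\ge\ell_{xo}+g_o$ for all $o$, and in particular $\Lambda\ge G$. Hence $\varphi_{xo}\ge\ell_{xo}/\Lambda$, and these values sum to $1$.
- Exactly one cluster $o$ is capped. Let $\Lambda':=\sum_{o'\ne o}\ell_{xo'}\ge g_o$. Every $o'\ne o$ has share at least $\ell_{xo'}/(\Lambda'+G)$. Therefore
$$\sum_{o'\ne o}\varphi_{xo'}\ge\frac{\Lambda'}{\Lambda'+G}\ge\frac{g_o}{g_o+G}\ge\frac{g_o}{2G}=1-\varphi_{xo}.$$

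The second claim follows from $|C|=|O|$. □

In Section A.2 we choose one *primary center* $x_o\in C$ for each cluster. Let $L_o:=\ell_{x_oo}$ and $U_o:=\sum_{x\ne x_o}\ell_{xo}$. We drop the subscript $o$ when the cluster is fixed.

**Lemma A.3.** *Every cluster satisfies the following bounds.*

- *(a) $E\le U-g/2$.*
- *(b) $E\le U+(1-\theta)^2L-(1-\theta^2)g$ for every $\theta\in[0,1]$.*
- *(c) If $g>0$ and $0\le h\le\frac1{k-1}$, then $E\le G\big(\frac U{g+hU}-\frac g{g+L}\big)$.*

*Proof.* Since $G\varphi_{xo}\le\ell_{xo}$, we have $E\le U+G(\varphi_{x_oo}-1)$. The bound $\varphi_{x_oo}\le1-g/(2G)$ gives (a).

If $g=0$, then (b) follows from (a). Otherwise $\varphi_{x_oo}-1\le-g/(g+L)$. Using $G\ge g$ and then the AM–GM inequality, we get
$$G(\varphi_{x_oo}-1)\le-\frac{g^2}{g+L}\le(1-\theta)^2(g+L)-2(1-\theta)g,$$
which gives (b).

For (c), the function $\ell\mapsto\ell/(\ell+g)$ is concave. The $k-1$ non-primary shares therefore sum to at most $U/(g+\frac U{k-1})\le U/(g+hU)$. Adding the bound on $\varphi_{x_oo}-1$ completes the proof. □

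### A.2 Losses in a ρ-Metric

Call a pair $(A,B)$ of nonnegative numbers *admissible* if
$$\rho^z(a+2\rho b)^z\le Aa^z+Bb^z\qquad\text{for all }a,b\ge0.$$
By convexity of the $z$-th power, for every $\pi\in(0,1)$ the pair
$$A(\pi):=\rho^z\pi^{1-z},\qquad B(\pi):=\rho^z(2\rho)^z(1-\pi)^{1-z}\tag{1}$$
is admissible. Equality holds when $\pi=a/(a+2\rho b)$.

Fix a cluster $P_o$. For $x\in C$, define
$$r_x:=\min_{q\in P}\big(\mathrm d(q,x)+\rho\,\mathrm d(q,o)\big).$$
The primary center $x_o$ is a minimizer of $r_x$. Let $r^{(1)}\le r^{(2)}$ be the two smallest of the $k$ values $r_x$. Set $s:=r^{(2)}/r^{(1)}$ and $S:=s^z$. If $r^{(1)}=0$, set $s=S=\infty$ and $1/s=1/S=0$.

Split $c=c_1+c_2$ and $c^*=c_1^*+c_2^*$. Index $1$ collects the points of $P_o$ with $\sigma(p)=x_o$, and index $2$ collects the rest.

**Lemma A.4.** *For every admissible pair $(A,B)$,*
$$U\le(A/S-1)\,c_2+Bc_2^*,\qquad\text{and, if }S<\infty,\qquad L\le(AS-1)\,c_1+SBc_1^*.$$

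*Proof.* Let $p\in P_o$ and $b:=\mathrm d(p,o)=\mathrm d^*(p)$. Taking $q=p$ in the definition gives $r_{\sigma(p)}\le\mathrm d_1(p)+\rho b$. For any $x\in C$, let $q$ attain $r_x$. Then
$$\mathrm d(p,x)\le\rho\big(\mathrm d(p,q)+\mathrm d(q,x)\big)\le\rho\big(\rho b+\rho\,\mathrm d(q,o)+\mathrm d(q,x)\big)=\rho(r_x+\rho b).$$

If $\sigma(p)\ne x_o$, then $r^{(1)}\le r_{\sigma(p)}/s$. Routing $p$ to $x_o$ gives
$$\mathrm d_2(p)\le\rho\big(\mathrm d_1(p)/s+2\rho b\big).$$
If $\sigma(p)=x_o$ and $s<\infty$, route $p$ to another center attaining $r^{(2)}=s\,r^{(1)}$. This gives
$$\mathrm d_2(p)\le s\rho\big(\mathrm d_1(p)+2\rho b\big).$$
In each case, take the $z$-th power, apply admissibility, subtract $\mathrm d_1(p)^z$, and sum with weights. □

### A.3 Finiteness Below the Threshold

**Lemma A.5.** *Let $1\le S\le A$ and $f,h\in[0,1]$. Put $u:=(A/S-1)(1-f)$ and $l:=(AS-1)f$. Then $u(l+1-h)\le(A-h)^2/4$.*

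*Proof.* Suppose first that $u\le l$. We have
$$ul=f(1-f)\big(A^2+1-A(S+1/S)\big)\le(A-1)^2/4,$$
so $u\le(A-1)/2$. Hence $u(l+1-h)\le(A-1)^2/4+(A-1)(1-h)/2\le(A-h)^2/4$.

Now suppose that $u>l$. Then $A>S$ and
$$(1-f)(A-S)/S>f(AS-1)\ge f(A-S),$$
so $fS<1-f$. It follows that
$$u+l=A-1+\frac AS(S-1)\big(fS-(1-f)\big)\le A-1.$$
By the AM–GM inequality, $u(l+1-h)\le(u+l+1-h)^2/4\le(A-h)^2/4$. □

**Lemma A.6.** *Let $0\le h\le\frac1{k-1}$ and $\rho^z<2+h$. Then $\mathrm{cost}(C)\le K(\mathrm{OPT}+k\eta)$, where $K$ depends only on $z$, $\rho$, and $h$.*

*Proof.* Taking $\pi$ close to $1$ in (1), fix an admissible pair with $1\le A<2+h\le3$. Let $\xi\in(0,1)$ be a sufficiently small constant, depending only on $A$, $B$, and $h$. Call a cluster *bad* if $c^*+\eta<\xi g$. A bad cluster has $g>0$ and $c=g+c^*+\eta<(1+\xi)g$. We claim that it satisfies $E\le-\xi g/40$.

If $S>A$, Lemma A.4 gives $U\le B\xi g\le g/4$. The claim then follows from Lemma A.3(a).

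If $S\le A$, define $u$ and $l$ as in Lemma A.5 with $f:=c_1/c$. Then $u\le2$ and $l\le8$, and Lemma A.4 gives
$$\hat U:=U/g\le u+(2+B)\xi,\qquad \hat L:=L/g\le l+(8+3B)\xi.$$
We have $(A-h)^2/4<1$. By Lemma A.5, a small enough $\xi$ thus ensures $\hat U\le3$, $\hat L\le9$, and $\hat U(\hat L+1-h)\le1-\xi$. Lemma A.3(c) now gives
$$E\le G\cdot\frac{\hat U(\hat L+1-h)-1}{(1+h\hat U)(1+\hat L)}\le-\frac{\xi G}{40}\le-\frac{\xi g}{40},$$
as claimed.

A cluster that is not bad has $g\le(c^*+\eta)/\xi$. Hence $c\le g+c^*+\eta=O(c^*+\eta)$ and $E\le U\le2c+Bc^*=O(c^*+\eta)$. Since $\sum_oE_o\ge0$, the sum of $g_o$ over the bad clusters is $O(\mathrm{OPT}+k\eta)$. The same bound holds for the other clusters by definition. Finally, $\mathrm{cost}(C)\le\sum_og_o+\mathrm{OPT}+k\eta$. □

### A.4 The Exact Approximation Ratio

Assume $\rho^z<2$. The function $\rho^z(1+2\rho/a)^z+a^{-z}$ decreases strictly from $\infty$ to $\rho^z$, and it exceeds $2$ at $a=2\rho$. Thus $\alpha_0$ is well defined, $\alpha_0>2\rho$, and
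$$\rho^z(a+2\rho)^z>2a^z-1\qquad\text{for }0<a<\alpha_0.\tag{2}$$

**Choice of constants.** Let $R(a):=\rho^z(1+2\rho/a)^{z-1}$. This function is nonincreasing, $R(\alpha_0)<2$, and $F'(a)=za^{z-1}(2R(a)-3)$. The following point $\alpha$ therefore maximizes $F$ on $[1,\alpha_0]$:

- $\alpha:=1$ if $R(1)\le3/2$;
- $\alpha:=\alpha_0$ if $R(\alpha_0)>3/2$;
- otherwise, $\alpha$ is the point with $R(\alpha)=3/2$.

Let $\pi:=\alpha/(\alpha+2\rho)$, and let $(A,B)$ be the corresponding pair in (1). Then
$$\rho^z\le A=R(\alpha)<2,\qquad \rho^z(\alpha+2\rho)^z=A\alpha^z+B.$$
Put $\bar A:=\max\{A,3/2\}$ and $w_0:=1+A-\bar A\in[1/2,1]$. With $\gamma=\gamma(z,\rho)$, we have
$$(2-\bar A)\,\gamma=B+w_0.\tag{3}$$
Indeed, if $A\le3/2$, then $\alpha=1$ or $A=3/2$, so $\gamma=(2A-3)\alpha^z+2B+2=2A+2B-1$. If $A>3/2$, then $\alpha=\alpha_0$, so $\gamma=\alpha_0^z$ and $A\gamma+B=2\gamma-1$.

For one range of $A$, we need a second admissible pair. This is the only place where conditions (i)–(iv) are used.

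**Lemma A.7.** *Assume one of conditions (i)–(iv) of Theorem 1.4. If $\sqrt2<A<8/5$, then $(8A/9,\,8B/3)$ is admissible.*

*Proof.* Under (iii) we have $A\ge8/5$. For $z=1$, conditions (ii) and (iv) give $A=\rho\le\sqrt2$. We may therefore assume that $z>1$ and that (i) or (ii) holds. Put $\nu:=1/(z-1)$. It suffices to prove
$$\pi(9/8)^\nu+(1-\pi)(3/8)^\nu\le1,\tag{4}$$
since then $\pi':=\pi(9/8)^\nu$ lies in $(0,1)$ and satisfies $A(\pi')=8A/9$ and $B(\pi')\le8B/3$.

Suppose that $z\ge2$. Since $\rho^z(1+\rho/2)^z>2$, we have $\alpha_0>4$. Also $R(4)\ge3/2$, and so $\alpha\ge4$. From $\alpha\le\alpha_0$ we obtain
$$A/\pi=\rho^z(1+2\rho/\alpha)^z\ge2-\alpha^{-z}\ge31/16.$$
Thus $\pi\le\frac85\cdot\frac{16}{31}<\frac56$. As $\nu\le1$, concavity bounds the left side of (4) by $(3/8+3\pi/4)^\nu\le1$.

Suppose that $1<z<2$ and $\rho^z\le9/8$. Then $\nu>1$ and $\pi=\kappa^\nu$, where $\kappa:=\rho^z/A<4/5$. We have $(9\kappa/8)^\nu\le9\kappa/8$ and $1-\kappa^\nu\le\nu(1-\kappa)$. Moreover, $\nu(3/8)^\nu\le1/(e\ln(8/3))<1/2$. The left side of (4) is therefore at most $9\kappa/8+(1-\kappa)/2\le1$. □

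**Lemma A.8.** *Under any of conditions (i)–(iv), every cluster satisfies*
$$(2-\bar A)\,c+E\le(B+w_0)\,c^*+\eta.$$

*Proof.* Let $y:=\bar A-A/S$, so that $1-y\le w_0$. We will choose $m\ge0$ and $w\ge0$ with $1-y\le w\le w_0$ such that, for $\tau:=w+\bar A-2$,
$$E\le U+mL-wg\qquad\text{and}\qquad mL\le\tau c_1+Bc_1^*.\tag{5}$$
We first check that this suffices. The condition $w\ge1-y$ means $A/S-1\le\tau$, so Lemma A.4 gives $U\le\tau c_2+Bc_2^*$. Together with (5) and $g\ge c-c^*-\eta$, this yields
$$E\le(\tau-w)c+(B+w)c^*+w\eta\le(\bar A-2)c+(B+w_0)c^*+\eta.$$

**Case 1: $y\ge1/2$.** This case includes $S=\infty$. Take $m=0$ and $w=1/2$. Then $\tau\ge0$, and (5) follows from Lemma A.3(a).

**Case 2: $y\le1/4$.** Put $\theta:=\sqrt y\in[0,1/2]$, and take $m=(1-\theta)^2$ and $w=1-\theta^2$. Lemma A.3(b) gives the first part of (5). Since $\bar A\ge3/2$,
$$\Big(1-\frac{2\theta}{\bar A}\Big)\Big(1-\frac{\theta^2}{\bar A}\Big)\ge\Big(1-\frac{4\theta}3\Big)\Big(1-\frac{2\theta^2}3\Big)=m+\frac\theta9\big(6-15\theta+8\theta^2\big)\ge m.$$
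The last step holds because the quadratic decreases on $[0,1/2]$ and equals $1/2$ at the right endpoint. Also $S=A/(\bar A-\theta^2)\le(1-\theta^2/\bar A)^{-1}$. Hence $mS\le1-2\theta/\bar A\le1$, and
$$m(AS-1)\le\bar A-2\theta-(1-\theta)^2=\tau.$$
Lemma A.4 now gives the second part of (5).

**Case 3: $1/4<y<1/2$.** Take $m=1/4$ and $w=\min\{3/4,w_0\}$. The first part of (5) follows from Lemma A.3(b) with $\theta=1/2$, because $g\ge0$. It remains to show $L\le4\tau c_1+4Bc_1^*$. In this case $S<A/(\bar A-1/2)\le3/2$. We apply Lemma A.4 in three subcases.

- If $A\le\sqrt2$, then $S<A$ and $4\tau=\min\{1,4(A-1)\}$. Thus $AS-1\le A^2-1\le4\tau$.
- If $A\ge8/5$, then $4\tau=4A-5$. We have $AS-1\le A^2/(A-1/2)-1\le4A-5$, since $3A^2-6A+2\ge0$ for $A\ge8/5$.
- Otherwise, $w=3/4$ and $4\tau=4\bar A-5$. The pair from Lemma A.7 and the bound $S\le3/2$ give $L\le(4A/3-1)c_1+4Bc_1^*$. Finally, $4A/3-1\le4\bar A/3-1\le4\bar A-5$, since $\bar A\ge3/2$. □

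**Corollary A.9.** *Under any of conditions (i)–(iv),*
$$\mathrm{cost}(C)\le\gamma(z,\rho)\cdot\mathrm{OPT}+\frac{k\eta}{2-\bar A}.$$

*Proof.* Sum Lemma A.8 over all clusters, and apply Lemma A.2 and (3). □

## B LOWER BOUNDS ON THE LOCALITY GAP

### B.1 The Grid Instance

Fix $a\ge1$ and integers $I,J\ge2$. Put $\beta:=\rho(a+2\rho)$ and $\ell:=\beta^z-a^z\ge2$. The *grid* has *clients* $p_{ij}$ of weight $1$ and *hubs* $o_i$ and $x_j$, for $i\in[I]$ and $j\in[J]$. For $i\ne i'$ and $j\ne j'$, set
$$\mathrm d(p_{ij},o_i)=1,\qquad \mathrm d(p_{ij},x_j)=a,\qquad \mathrm d(p_{ij},p_{ij'})=2\rho,\tag{6}$$
$$\mathrm d(p_{ij},p_{i'j})=\min\{2\rho a,\beta\},\qquad \mathrm d(o_i,x_j)=\rho(a+1).$$
All other pairs of distinct points have distance $\beta$. Every nonzero distance lies in $[1,\beta]$.

The hubs have positive weights summing to at most $\beta^{-z}$, so together they contribute at most $1$ to the cost. *Row $i$* consists of $o_i$ and the clients $p_{ij}$ for $j\in[J]$. *Column $j$* consists of the clients $p_{ij}$ for $i\in[I]$.

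**Lemma B.1.** *The grid is a $\rho$-metric.*

*Proof.* Call the pairs in (6) *short*. Every other pair of distinct points has distance at least $a+2\rho-1$, because $(2\rho-1)(a-1)\ge0$ and $(\rho-1)(a-1)\ge0$. A two-step path on distinct points that uses such a pair thus has length at least $a+2\rho=\beta/\rho$, which suffices.

The two-step paths on distinct points that use only short pairs are listed below, up to reversal.

| Path | Length | Distance between endpoints |
|---|---|---|
| $p_{ij},\,o_i,\,p_{ij'}$ | $2$ | $2\rho$ |
| $p_{ij},\,x_j,\,p_{i'j}$ | $2a$ | at most $2\rho a$ |
| $o_i,\,p_{ij},\,x_j$ | $a+1$ | $\rho(a+1)$ |
| $o_i,\,p_{ij},\,p_{ij'}$ | $1+2\rho$ | $1$ |
| $x_j,\,p_{ij},\,p_{ij'}$ | $a+2\rho$ | $\beta$ |
| $p_{ij'},\,p_{ij},\,p_{ij''}$ | $4\rho$ | $2\rho$ |

In every row, the distance is at most $\rho$ times the length. □

**Lemma B.2.** *Let $I=J=k>t$ and $a\ge2\rho$. If*
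$$(k-t)\,\ell\ge k(a^z-1)+2,\tag{7}$$
*then $C=\{x_1,\dots,x_k\}$ is a $t$-local optimum, and $\mathrm{cost}(C)/\mathrm{OPT}\ge k^2a^z/(k^2+1)$.*

*Proof.* Since $a\ge2\rho$, a client $p_{ij}$ is at distance $\beta$ from every point outside its row, except for $x_j$. Consider an exchange of $r$ centers, where $1\le r\le t$. The new centers lie in at most $r$ rows.

The clients in those rows save at most $rk(a^z-1)+r$, where the last term accounts for clients that become centers. Other clients save nothing, and the hubs save at most $1$. At least $r(k-r)$ clients lie outside those rows and lose their column center. Each of them pays an additional $\ell$. By (7), the gain is nonpositive.

Finally, $\mathrm{cost}(C)\ge k^2a^z$, while $\{o_1,\dots,o_k\}$ costs at most $k^2+1$. □

**Corollary B.3.** *The following lower bounds hold.*

- *If $\rho^z\ge2+\frac1{k-1}$, then $\Gamma_1(k,z,\rho)=\infty$.*
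- *If $\rho^z\ge2$, then $\Gamma_t(z,\rho)=\infty$ for every $t$.*
- *If $\rho^z<2$, then $\Gamma_t(z,\rho)\ge\alpha_0^z$ for every $t$.*

*Proof.* In the first case, $(k-1)\ell\ge(k-1)(\rho^z-1)a^z\ge ka^z$. Thus (7) holds with $t=1$ for all $a\ge2\rho$, and we let $a\to\infty$.

For the other cases, note that whenever $\ell>a^z-1$, inequality (7) holds for all large $k$. For $a\ge2\rho$, this gives $\Gamma_t(z,\rho)\ge a^z$. If $\rho^z\ge2$, every $a\ge2\rho$ qualifies. If $\rho^z<2$, every $a\in[2\rho,\alpha_0)$ qualifies by (2). □

**Corollary B.4.** *Let $\lambda\ge2^{1/z}$ and $t\ge1$. There are metric instances in which, after distances are rounded up to powers of $\lambda$, a $t$-local optimum has arbitrarily large ratio. The ratio is large for both the rounded and the original distances.*

*Proof.* Take the square grid with $\rho=1$, where $a\ge2$ is a power of $\lambda$. Rounding preserves the distances $1$ and $a$, and replaces $\beta=a+2$ by some $\beta'\ge\lambda a$. All nonzero distances now lie in $[1,\beta']$. Give the hubs total weight at most $(\beta')^{-z}$. The proof of Lemma B.2 then applies with $\ell=(\beta')^z-a^z\ge a^z$, and its two cost bounds hold for both distance functions. Choose $a$ large, and then $k$ large. □

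### B.2 The Tight Instance for Single Swaps

For $a<\alpha_0$, the square grid is locally optimal with room to spare. We use this room to add columns. Each extra column takes a center away from another part of the instance.

**Lemma B.5.** *If $\rho^z<2$, then $\Gamma_1(z,\rho)\ge\gamma(z,\rho)$.*

*Proof.* Fix $a\in(1,\alpha_0)$, so that $\ell>a^z-1>0$ by (2). For large $I\ge3$, set
$$W:=\lfloor(I-1)\ell\rfloor,\qquad J:=\left\lfloor\frac{W-2}{a^z-1}\right\rfloor\ge I.$$
Take the $I\times J$ grid together with $J-I$ *gadgets*. A gadget consists of three points on a line with unit spacing. Its two endpoints have weight $W$ each, and the midpoints of all gadgets have total weight at most $1$.

The grid and the gadgets are called *blocks*. Points in different blocks have a sufficiently large common distance $D\ge\beta$. A triangle meeting several blocks has at least two sides of length $D$, so the instance is a $\rho$-metric.

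Let $k:=2J-I$, and let $C$ consist of all $x_j$ and all midpoints. We check every single swap.

- **A midpoint is closed.** If the new center is outside its gadget, the cost increases, since $D$ is large. Otherwise, the cost of the gadget changes from $2W$ to at least $2^zW$, and no other cost changes.
- **A hub $x_j$ is replaced by a gadget endpoint.** This saves $W$, while column $j$ loses $I\ell\ge W$.
- **A hub $x_j$ is replaced by $p_{ij}$, and $a<2\rho$.** The only client that saves anything is $p_{ij}$. Including the hubs, the saving is at most $a^z+1$. The rest of column $j$ loses $(I-1)((2\rho a)^z-a^z)\ge2a^z$.
- **A hub $x_j$ is replaced by a point of row $i$, in any other way.** The clients of that row and the hubs save at most $J(a^z-1)+2\le W$. Other clients save nothing. The $I-1$ clients of column $j$ outside row $i$ lose $(I-1)\ell\ge W$.

Thus $C$ is a $1$-local optimum, and its cost is at least $IJa^z+2(J-I)W$. The hubs $o_i$ and all gadget endpoints form a solution of size $k$ and cost at most $IJ+2$.

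As $I\to\infty$, we have $W/I\to\ell$ and $I/J\to(a^z-1)/\ell$. The ratio of the two cost bounds tends to
$$a^z+2\ell-2(a^z-1)=F(a).$$
Continuity of $F$ covers the endpoints $a=1$ and $a=\alpha_0$. □

All weights in these constructions can be chosen rational. After scaling, they can be replaced by coincident points of unit weight, so the lower bounds also hold without weights.

### B.3 Proof Completion of Theorems 1.3 and 1.4

*Proof of Theorem 1.3.* Corollary B.3 gives both statements of unboundedness. For finiteness, apply Lemma A.6 with $\eta=0$. For fixed $k$, take $h=\frac1{k-1}$. For $\rho^z<2$, take $h=0$, which makes the constant independent of $k$. Every $t$-local optimum is also a $1$-local optimum. □

*Proof of Theorem 1.4.* Combine Lemma B.5 with Corollary A.9 for $\eta=0$. □

For metric $k$-means, $\alpha_0=5$ and $F(a)=26-(a-4)^2$. Hence $\Gamma_1(2,1)=26$.

*Proof of Corollary 1.5.* We have $\alpha_0^z\le\Gamma_t(z,\rho)\le\Gamma_1(z,\rho)$ by Corollary B.3. This proves the statement for $k$-means. For the first statement, it suffices to show $R(\alpha_0)>3/2$, since then $\gamma(z,\rho)=\alpha_0^z$. If $\rho^z\ge8/5$, this follows from $R(\alpha_0)\ge\rho^z$. If $z\ge3$, then $\alpha_0>4$, and the equation defining $\alpha_0$ gives
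$$R(\alpha_0)=\rho\,(2-\alpha_0^{-z})^{1-1/z}\ge(127/64)^{2/3}>3/2.\qquad\square$$

For $\rho=1$, the same equation gives $\alpha_0=2/\big((2-\alpha_0^{-z})^{1/z}-1\big)$. Since $\alpha_0^{-z}<4^{-z}$ for $z\ge2$, we obtain $\alpha_0=\frac{2z}{\ln2}-1+o(1)$, as stated in Table 1.

## C APPLICATION TO LOCAL SEARCH UNDER DISTANCE DECREASES

We use the following guarantee, whose proof does not rely on any triangle inequality.

**Lemma C.1** (Anonymous, 2026, Section A.3 and Lemmas A.8–A.13). *Fix $z\ge1$ and sufficiently small constants $\delta,\varepsilon'>0$. Let $\tilde{\mathrm d}$ be $\mathrm d$ with nonzero values rounded up to powers of $1+\varepsilon'$. Under batches of distance decreases, a deterministic algorithm maintains a solution $C$ for which, with respect to $\tilde{\mathrm d}$, every single swap gains at most a $\delta/k$ fraction of the cost of $C$. Apart from reading the updates, its total time is $O(kn^2\log^3(nM))$.*

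*Proof of Theorem 1.6.* We treat the two sides of the threshold separately.

**Below the threshold.** The function $\tilde{\mathrm d}$ is a $\rho'$-metric for $\rho':=(1+\varepsilon')\rho$. Choose $\varepsilon'$ so that $(\rho')^z<2$, and also $(\rho')^z\le9/8$ if $\rho^z<9/8$. Mark costs under $\tilde{\mathrm d}$ with a tilde. By Lemma C.1, Section A applies with $k\eta=\delta\,\widetilde{\mathrm{cost}}(C)$. Lemma A.6 with $h=0$ gives
$$\widetilde{\mathrm{cost}}(C)\le K_1\,\widetilde{\mathrm{OPT}}+K_2\,\delta\,\widetilde{\mathrm{cost}}(C),$$
where $K_1$ and $K_2$ depend only on $z$ and $\rho'$. If $z\ge2$ or $\rho^z<9/8$, Corollary A.9 gives such a bound with $K_1=\gamma(z,\rho')$. For $\delta<1/K_2$, it follows that
$$\mathrm{cost}(C)\le\frac{(1+\varepsilon')^zK_1}{1-K_2\delta}\cdot\mathrm{OPT}.$$
Both $\alpha_0$ and $F$ depend continuously on $\rho$, and hence so does $\gamma$. Choosing first $\varepsilon'$ and then $\delta$ small enough proves the first claim.

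**At or above the threshold.** Choose $a\ge2\rho$ as large as desired. Let $\mathrm d$ be the square grid with $k\ge6$ large enough that (7) holds for $t=1$. Define the initial distances by $\mathrm d^{(\mathrm{old})}(p_{ij},x_j)=a$, with all other pairs of distinct points at distance $\beta$. This is a $\rho$-metric because $\beta\le2\rho a$, and it satisfies $\mathrm d^{(\mathrm{old})}\ge\mathrm d$. We show that local search under $\mathrm d^{(\mathrm{old})}$ can stop only at $C=\{x_1,\dots,x_k\}$.

Let $C'\ne C$ be a solution. As many hubs $x_j$ are missing from $C'$ as there are centers in $C'\setminus C$. Hence some missing hub $x_j$ has at most one center in its column. Exchange any $v\in C'\setminus C$ for this $x_j$.

At least $k-1$ clients of column $j$ save $\ell$ each. The only client whose cost can increase is $v$ itself, and it loses at most $\beta^z$. Since $\rho^z\ge2$, we have $\beta^z\le2\ell$. The hubs lose at most $1\le\ell$. The gain is therefore at least $(k-4)\ell$, whereas $\mathrm{cost}(C')\le(2k^2+1)\ell$. For $k\ge6$, this gain exceeds $\frac{0.1}k\,\mathrm{cost}(C')$, so local search does not stop at $C'$.

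Local search thus reaches $C$ from every initial solution. One batch now decreases $\mathrm d^{(\mathrm{old})}$ to $\mathrm d$. By Lemma B.2, no improving swap exists afterwards, and the ratio is at least $k^2a^z/(k^2+1)$. □
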